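\documentclass[pre,aps,onecolumn,amsmath,amssymb]{revtex4}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{pf}[1][Proof]{\par\smallskip\noindent{\it #1.} }{\hfill$\square$\par\smallskip}
\newcommand{\sC}{\textsf{C}}
\newcommand{\sD}{\textsf{D}}

\begin{document}
\title{How few facilitators can make cooperation take over a lattice?\\
A sharp benefit-to-cost threshold under strong selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a large well-mixed prisoner's dilemma, ``cooperation facilitators'' make cooperation
prevail only if their density exceeds the cost-to-benefit ratio $r$. We ask what density
is needed on a lattice when their positions can be chosen. We consider the donation game
with Fermi imitation on a periodic lattice of dimension $d\ge2$, whose $N$ sites each
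have $k$ neighbors, the nearest ones included. We prove that under strong selection the
answer changes at $r^*=1/2-1/k$. When $r<r^*$, any positive density suffices, provided
that the selection intensity exceeds a bound that depends on this density but not on $N$.
For a suitable arrangement of the facilitators, a randomly placed cooperator then fixates
with a probability bounded away from zero, a single defector fixates with a probability
exponentially small in $N$, and the mean fixation time is $O(N)$. When $r>r^*$ and
selection is sufficiently strong, the fixation of a single cooperator is exponentially
unlikely for every arrangement whose density is below a constant multiple of $r-r^*$. For
$k\ge6$ this linear order is attained just above $r^*$. On the square lattice, an
arbitrarily small fraction of facilitators is thus enough under strong selection if the
benefit exceeds four times the cost, and is not enough if it is below that value.
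\end{abstract}

\maketitle

\section{Introduction}
The prisoner's dilemma is the standard setting in which to ask how a costly act that
benefits others can spread by selection~\cite{EGT}. Spatial structure is a well-known part
of the answer, since cooperators that form clusters can survive among
defectors~\cite{NM,ST}. For the stronger outcome of fixation, the general theory is mostly
concerned with weak selection~\cite{weak}. Under strong selection, the role of community
structure has been explored numerically~\cite{Wu}, and Svoboda and Chatterjee have
constructed special networks on which cooperators fixate with high probability from a low
initial density~\cite{SC}. Weighted networks that shelter a cooperative lineage have also
been designed, at fixed population size~\cite{Chow}. In these constructions the designer
chooses the network or its weights.

Mobilia~\cite{M12,M13} proposed a more modest intervention. A few individuals, the
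facilitators, cooperate with cooperators, give nothing to defectors, and take no part in
the exchange of strategies. In a large well-mixed population playing the donation game,
cooperation is then favored when their density $z$ exceeds the cost-to-benefit ratio $r$.
Hence they can be few only if cooperation is almost free. The spatial problem, raised in
Ref.~\cite{M12}, was simulated by Szolnoki, Perc and Mobilia~\cite{SPM}. They found that
randomly placed facilitators shift the phase boundaries of the square lattice without
changing the picture qualitatively, and that they form walls which hinder imitation when
they are numerous. (Empty sites can also shield cooperators~\cite{VA}.) A strong effect of
very few facilitators was observed when these occupy the hubs of a scale-free network.

Here we determine when an arbitrarily small density of well-placed facilitators can make
cooperation take over a lattice, where there are no hubs. For the donation game with Fermi
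imitation and sufficiently strong selection, on lattices of degree $k$ and dimension at
least two, we prove that this is possible if
\begin{equation}\label{rule}
\frac{\text{benefit}}{\text{cost}}>\frac{2k}{k-2},
\end{equation}
and impossible if the inequality is reversed. The threshold is $4$ on the square lattice,
$3$ on the triangular and cubic lattices, and $8/3$ for the Moore neighborhood. The
construction turns the walls of Ref.~\cite{SPM} into an asset. Thin walls divide the
lattice into large rooms, and long corridors folded inside the walls act as valves that
let only cooperators through. The converse holds for every arrangement and uniformly in
the population size. Its proof uses a bound for oriented percolation with arbitrarily
placed weak columns. This bound is a finite-volume, discrete-time analogue of Liggett's
product condition for the periodic contact process~\cite{Lig}, and we prove it with the
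strong-disorder decimation idea of Refs.~\cite{SDRG}.

The model and the results are stated in Sec.~II. Section~III gives the construction and
its fixation properties. The converse is proved in Sec.~IV, which also treats the lattice
without facilitators. Section~V contains our conclusions.

\section{Prisoner's dilemma with facilitators on a lattice: model and results}
Fix $d\ge2$ and a finite set $S=-S\subset\mathbb Z^d\setminus\{0\}$ that contains the unit
vectors. The population occupies the torus $(\mathbb Z/n\mathbb Z)^d$, with $N=n^d$ sites,
and two sites are neighbors if their difference is in $S$. The degree $k=|S|$ is even and
at least $4$. Distances are measured in the maximum norm, and $R$ is the largest norm of an
element of $S$. ``Earlier'' and ``later'' refer to the lexicographic order of
$\mathbb Z^d$, so that each site has $k/2$ earlier neighbors. The letters $c$ and $C$
denote small and large positive constants that depend only on $S$.

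A {\it placement} is a set of $\ell=zN$ sites held by facilitators. The other sites hold
{\it players}, each of which is a cooperator ($\sC$) or a defector ($\sD$). The benefit is
$1$ and the cost is $r\in(0,1)$. A cooperator pays $r$ per neighbor and receives $1$ from
each neighbor that is a cooperator or a facilitator. A defector receives $1$ from each
neighboring cooperator. Let $n_\sC$ and $n_\sD$ count the neighbors of each strategy. The
payoff advantage of a cooperator $x$ over an adjacent defector $y$ is then
\begin{equation}\label{Delta}
\Delta(x,y)=k(1-r)-n_\sD(x)-n_\sC(y).
\end{equation}

The dynamics is the Fermi process with selection intensity $\beta\ge1$. Each edge between
two players rings at rate $1$, and each ring carries an independent uniform mark
$\theta\in[0,1]$. If the two strategies differ, a {\it move} takes place: the cooperator
converts the defector when $\theta<1/(1+e^{-\beta\Delta})$, and is converted otherwise. On
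the complete graph, (\ref{Delta}) gives $\Delta=\ell-1-r(N-1)$, and one recovers the Fermi
process of Ref.~\cite{M12}. We write $\phi^\sC$ and $\phi^\sD$ for the probabilities that
all players end up as cooperators or as defectors. The mean fixation time is the expected
time until one of these events occurs.

The relevant parameters are
\[
r^*=\frac12-\frac1k,\qquad \delta=k(r-r^*),\qquad \gamma=k(1-r)-3,
\]
and we put $\delta_+=\max(\delta,0)$. Note that $\gamma>0$ whenever $r<r^*$. Since
$k(1-r)=k/2+1-\delta$, Eq.~(\ref{Delta}) gives
\begin{align}
n_\sD(x)+n_\sC(y)\le3\quad&\Longrightarrow\quad\Delta\ge\gamma,\label{F1}\\
n_\sD(x)+n_\sC(y)\ge k/2+1\quad&\Longrightarrow\quad\Delta\le-\delta.\label{F2}
\end{align}

\begin{theorem}\label{T1}
Let $\gamma>0$, $0<\varepsilon<1$ and $r\le r^*+c\gamma\varepsilon$. For every
$n\ge C/(\gamma\varepsilon^2)$ there is a placement with $z\le\varepsilon$ such that the
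following holds for all $\beta\ge\frac{C}{\gamma\varepsilon}\log\frac{2k}{\gamma\varepsilon}$.
\begin{enumerate}
\item[i.] There are at least $c\varepsilon N$ sites from which a single cooperator fixates
with probability $\phi^\sC\ge1-5e^{-\beta\gamma/2}\ge1/2$.
\item[ii.] A single defector at any site fixates with probability
$\phi^\sD\le2e^{-c\beta\gamma\varepsilon N}$.
\item[iii.] From every configuration the mean fixation time is at most $AN$, where $A$
depends only on $S,r,\varepsilon,\beta$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{T2}
Let $r>r^*$. There are $\beta_0$ and $n_0$, depending only on $S$ and $r$, such that the
following holds for $\beta\ge\beta_0$ and $n\ge n_0$. For every placement that leaves the
players connected, and every configuration with $j$ cooperators,
\begin{equation}\label{conv}
\phi^\sC\le\exp\{-\beta\,[\,c\,\delta N-C(\ell+j)\,]\}.
\end{equation}
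\end{theorem}

Following Refs.~\cite{NSTF,M12}, we say that selection favors the replacement of defection
if a single cooperator, placed uniformly among the players, fixates with probability
greater than $1/(N-\ell)$. Let $z_{\min}$ be the least density for which some placement
achieves this ($z_{\min}=1$ if none does). A single cooperator cannot fixate if the
players are disconnected, so the two theorems give at once the following statement.

\begin{corollary}\label{Cor}
Let $\beta$ be sufficiently large given $r$, and $n$ sufficiently large given $r$ and $\beta$.
\begin{enumerate}
\item[i.] If $r<r^*$, then $z_{\min}\le C_r(\log\beta)/\beta$, with $C_r$ depending only on $S$ and $r$.
\item[ii.] If $r>r^*$, then $z_{\min}\ge c\,(r-r^*)$.
\item[iii.] If $k\ge6$ and $r^*\le r\le r^*+c$, then $z_{\min}\le C[\,r-r^*+(\log\beta)/\beta\,]$.
\end{enumerate}
\end{corollary}

Two elementary facts are used repeatedly. First, call a move {\it cheap} if it has
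probability at least $1/2$ when its edge rings. On an edge joining different strategies at
least one of the two moves is cheap, and any move has probability at least $e^{-C\beta}$.
Second, given a set $E$ of edges and a sequence of $\mu$ edges of $E$, the rings of $E$
during one unit of time are exactly that sequence with probability
\begin{equation}\label{presc}
e^{-|E|}/\mu!\,.
\end{equation}

\section{Dynamics in a chain of rooms and corridors}
In this section we prove Theorem~\ref{T1}. Put $q=e^{-\beta\gamma}$. The hypotheses allow
us to assume that $5\sqrt q\le1/2$.

\subsection{The placement}
Let $h=R+1$, $m=\lceil C_1/(\gamma\varepsilon)\rceil$ and
$w=\lfloor\varepsilon m/(4d)\rfloor$, where $C_1$ is a large constant. Let
$\nu=\lfloor n/(h(m+w+1))\rfloor$, which is at least $4$. Consider the cubes
\[
h(m+w+1)v+[0,hm]^d,\qquad v\in\{0,\dots,\nu-1\}^d,
\]
and order them along a Hamiltonian path of the index grid.

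The gap between two consecutive cubes contains $w$ layers of points of $h\mathbb Z^d$. In
each layer keep the $(m-1)^{d-1}$ points that face the interior of the cubes' faces. Visit
all these points by steps of length $h$ along the axes, layer after layer. Join
consecutive points by straight segments, and join the first and last points straight to
the two cubes. This produces a snake of $w(m-1)^{d-1}+1$ segments. All segments and cubes
are boxes with corners in $h\mathbb Z^d$, so any two of them that are disjoint are at
distance greater than $R$ and are joined by no edge.

Among the sites of the snake outside the cubes, take a shortest path of neighbors from a
site adjacent to the first cube to a site adjacent to the second. Add each of its two ends
to the adjacent cube, and call the rest of the path a {\it corridor}. A cube with its one
or two added sites is a {\it room}. The players occupy the rooms and corridors, and all
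other sites hold facilitators.

Because the path is shortest, each corridor site has exactly two players as neighbors, and
a corridor is attached to each of its two rooms by a single edge. The path cannot skip a
segment of the snake, so each corridor has at least
\[
L=w(m-1)^{d-1}-1\ \ge\ c\,\varepsilon m^d
\]
sites. Finally, the cubes alone show that
$z\le d\,[(w+1)/m+h(m+w+1)/n]\le\varepsilon$.

\subsection{Fixation probability}
We first show that clearing a room is less unlikely than driving cooperators back along a
fraction of a corridor.

\begin{lemma}\label{sweep}
Suppose that a corridor site $u$ adjacent to a room holds a cooperator. Whatever the rest
of the configuration, with probability at least $p=q^{L/8-1}$ the room consists of
cooperators one unit of time later, and $u$ has not changed in the meantime.
\end{lemma}

\begin{pf}
We prescribe a sequence of moves. First convert to $\sC$ the sites of a path of length at
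most $Cm$ from $u$ to the earliest corner of the cube. Then treat the sites $y$ of the cube
in lexicographic order, keeping all earlier sites of the cube in state $\sC$. If $y$ is a
cooperator there is nothing to do. If $y$ is a defector within distance $2R$ of the outside
of the cube, let an earlier neighbor convert it. This happens at most $Cm^{d-1}$ times.

Let $y$ be a defector that lies deeper. As long as it has a later neighbor $x'$ in state
$\sC$ with $\Delta(x',y)\le0$, let $y$ convert $x'$. These are at most $k/2$ cheap moves.
Now let $x=y-s$, where $s$ is the latest element of $S$. The site $x$ and all its neighbors
other than $y$ lie in the cube and are earlier than $y$, so $x$ is a cooperator with
$n_\sD(x)=1$. If $y$ still has a later neighbor $x'$ in state $\sC$, then
$\Delta(x,y)\ge\Delta(x',y)>0$. Otherwise $n_\sC(y)\le k/2$ and $\Delta(x,y)\ge-\delta$. In
both cases $x$ converts $y$ with probability at least $e^{-\beta\delta_+}/2$. When the cube
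is finished, convert the other added site if necessary.

There are at most $Cm^d$ moves. Applying (\ref{presc}) to the edges that touch the room or
$u$, we see that they are carried out with probability at least
\[
\exp\{-Cm^d(\log m+\beta\delta_++\beta/m)\}.
\]
On the other hand $p\le\exp\{-c\beta\gamma\varepsilon m^d\}$, and neither of these two
constants depends on $C_1$. By the choice of $m$ and the hypotheses on $r$ and $\beta$, each of
$(\log m)/\beta$, $\delta_+$ and $1/m$ is at most a sufficiently small multiple of
$\gamma\varepsilon$. The lemma follows.
\end{pf}

List the rooms and the individual corridor sites in their order along the chain as
$B_1,\dots,B_\Lambda$. A corridor edge is {\it central} if at least $L/4$ sites of the
corridor lie beyond each of its ends. A {\it seed} is a central edge $\{B_{s-1},B_s\}$ with
two cooperators. Starting from a seed, define the right front
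\[
X=\max\{i:\ B_{s-1},\dots,B_i\text{ contain only cooperators}\},
\]
and define the left front symmetrically. We follow $X$ until it reaches $\Lambda$ or the
seed is broken. If $B_s$ is converted, we set $X=s-1$ and say that the right front fails.
If $B_{s-1}$ is converted first, we set $X=\Lambda$.

While the seed is intact, $B_X$ is the only member of $B_s,\dots,B_X$ that can have a
defector as a neighbor. Hence $X$ decreases only by unit steps. Suppose that
$X=i<\Lambda$. If $B_{i+1}$ is a corridor site, then $n_\sD=1$ and $n_\sC\le2$ on the edge
from $B_i$ to $B_{i+1}$. By (\ref{F1}), the odds that the next step of $X$ is a decrease
are at most $\sigma_i=q$. If $B_{i+1}$ is a room, Lemma~\ref{sweep} shows that these odds
are at most $\sigma_i=1/p=q^{1-L/8}$.

Since the seed is central, at most $4t/L$ of the positions $s,\dots,s+t-1$ are of the
second kind. Therefore
\begin{equation}\label{prod}
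\sigma_s\sigma_{s+1}\cdots\sigma_{s+t-1}\le q^{t/2}.
\end{equation}
As for a birth-death chain, the decreasing function
$f(i)=\sum_{l=i}^{\Lambda-1}\sigma_s\cdots\sigma_l$, defined for $s-1\le i\le\Lambda$ with
the empty product equal to $1$, is a supermartingale along the steps of $X$. Since
$f(s-1)\ge1$, a front that starts at $X_0$ satisfies
\begin{equation}\label{fail}
\mathbb P(\text{the right front fails})\le f(X_0)\le2q^{(X_0-s+1)/2}.
\end{equation}
The same bound holds on the left, and cooperation fixates if neither front fails. Thus
$\phi^\sC\ge1-4\sqrt q$ from every configuration that contains a seed.

Now place a single cooperator on a site shared by two central edges. Each corridor has at
least $L/4$ such sites, which makes at least $c\varepsilon N$ in all. Here $n_\sD=2$ and
$n_\sC=1$, so by (\ref{F1}) the first move creates a seed with probability at least $1-q$.
This proves part i.

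For a single defector, choose a seed in whichever of the first and last corridors is
farther from it along the chain. One front is already at its end of the chain, and the
other starts at least $\nu^dL/4\ge c\varepsilon N$ positions from the seed. Part ii follows
from (\ref{fail}).

\subsection{Mean fixation times}
Here $A$ denotes constants that depend only on $S,r,\varepsilon,\beta$. Define $u_s=1$ and
$u_{i+1}=1+\sigma_i(1+u_i)$. Any product of $t$ consecutive numbers $\sigma_i$ is at most
$Aq^{t/2}$, so $u_i\le A$. At each step of $X$, the sum $u_s+\dots+u_X$ increases on
average by at least $(u_{X+1}-\sigma_Xu_X)/(1+\sigma_X)=1$. The expected number of steps is
therefore at most $AN$, and by Lemma~\ref{sweep} each step lasts at most $1/p$ on average.
So, starting from a seed, the mean time until the seed breaks or cooperation fixates is at
most $AN$. The second outcome has probability at least $1/2$.

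Every player is joined to a central edge by a path of length at most $A$. By
(\ref{presc}), any configuration containing a cooperator produces a seed within one unit of
time with probability at least $1/A$. Repeating these attempts until fixation proves part
iii.

\section{Dynamics with an arbitrary placement}
We now prove Theorem~\ref{T2}, so $\delta>0$ throughout Secs.~IV.A--IV.C. We compare two
time scales, both exponential in $N$. Defectors need little more than luck to take over
(Sec.~IV.A), whereas eliminating them requires of the order of $N$ moves against the payoff
difference (Secs.~IV.B and IV.C).

\subsection{Fixation of defectors}
By (\ref{F2}), a cooperator with at least $k/2$ defectors as neighbors is converted
cheaply. The next lemma shows that such moves suffice away from boundaries, however
intricate these are.

\begin{lemma}\label{order}
Let $P$ be a connected subset of a box $B\subset\mathbb Z^d$, and let $x_0\in P$ have a
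neighbor outside $B$. Let $W$ be the set of sites of $P$ within distance $R$ of
$\mathbb Z^d\setminus P$. Then $P$ can be listed, starting from $x_0$, so that every other
site is preceded by one of its neighbors, and every site outside $W$ is preceded by at
least $k/2$ of them.
\end{lemma}

\begin{pf}
Note that $x_0\in W$. Let $V$ be the set of sites in a maximal list with these properties,
and suppose that $V\ne P$. By maximality, each $x\in P\setminus V$ adjacent to $V$ lies
outside $W$ and has fewer than $k/2$ neighbors in $V$. Put
$\omega(x,y)={\bf 1}_V(y)-{\bf 1}_V(x)$ on the edges inside $P$, and $\omega=0$ on all
other edges of $\mathbb Z^d$.

A cycle of diameter at most $R$ that contains an edge with $\omega\ne0$ lies entirely in
$P$. Hence $\omega$ sums to zero around every cycle of diameter at most $R$. These cycles
generate all cycles, because $S$ contains the unit vectors. So $\omega(x,y)=g(y)-g(x)$ for
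a function $g$ on $\mathbb Z^d$, and since $P$ is connected we may take $g={\bf 1}_V$ on $P$.

The complement of $B$ is connected, so $g$ is constant there, with value $g(x_0)=1$. The
minimum of $g$ is at most $0$. Let $x$ be the earliest site where it is attained. Then
$\omega(x,y)>0$ for all $k/2$ earlier neighbors $y$ of $x$. Thus $x\in P\setminus V$ has
$k/2$ neighbors in $V$, which is a contradiction.
\end{pf}

\begin{lemma}\label{flood}
Let $m\ge2$ and $n\ge Cm$, and let the players be connected. From any configuration
containing a defector, defection fixates by time $N$ with probability at least
\[
p_1=\exp\{-CN\log m-C\beta(\ell+N/m+m^d)\}.
\]
\end{lemma}

\begin{pf}
Partition the torus into boxes with sides between $m$ and $2m$. The connected components
of the players within a box are called {\it pieces}. A site of the set $W$ of a piece is
within distance $R$ of a facilitator or of the outside of its box. These sets therefore
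contain at most $C(\ell+N/m)$ sites in all.

Let layer $0$ be a piece containing a defector. Let layer $t$ consist of the pieces at
distance $t$ from it, two pieces being adjacent when an edge joins them. There are at most
$N$ layers, and we convert one per unit of time. In layer $0$ the sites are converted
outwards from the defector, each with probability at least $e^{-C\beta}$.

For each piece of layer $t\ge1$, choose a site $x_0$ adjacent to layer $t-1$, and list the
piece by Lemma~\ref{order}. In the order of the list, let one edge ring per site, joining
it to a predecessor, or to layer $t-1$ in the case of $x_0$. Require $\theta>1/2$ for the
sites outside $W$ and $\theta>1-e^{-C\beta}$ for those in $W$. By (\ref{F2}), this turns
each site into a defector regardless of the states elsewhere. Require all other edges that
touch layers $t-1$ or $t$ to stay silent. The lower layers have no cooperator as a
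neighbor and do not change.

Different pieces use disjoint edges, each piece has at most $(2m)^d$ sites, and each piece
is constrained during only two units of time. Multiplying the probabilities (\ref{presc})
and those of the marks gives the bound.
\end{pf}

\subsection{Oriented percolation with weak columns}
Consider the points $(i,t)$ with $0\le i\le M$, $t\in\mathbb Z$ and $i+t$ even, and the
oriented bonds $(i,t)\to(i\pm1,t+1)$. The bonds between lines $i-1$ and $i$ form
{\it column} $i$, which has one bond per time step. They are open with probability
$p_i\in(0,1)$, all independently. We use planar duality~\cite{Dur} and two standard
inequalities~\cite{Gri}. By Harris' inequality, increasing events are positively
correlated. By the BK inequality, the probability that decreasing events occur on disjoint
sets of bonds is at most the product of their probabilities.

\begin{lemma}\label{perc}
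Let $\mathcal S$ be a nonempty set of columns with $p_i\ge111/112$. For $T\ge2$, the
probability that no open path leads from time $0$ to time $T$ is at most
\[
T\,C^M\prod_{i\in\mathcal S}(1-p_i)\prod_{i\notin\mathcal S}p_i^{-1}.
\]
\end{lemma}

\begin{pf}
We attach a crossing time and a lifetime to each interval $I=[a,b]$ with $a<b$. The
{\it crossing time} $U(I)$ is the least even $T$ such that, with probability at least
$1/2$, an open path in $I\times[0,T]$ leads from line $a$ to line $b$. By time reversal,
crossings in the opposite direction have the same probability. Clearly $U$ increases with
$I$.

A {\it blocking path} is a self-avoiding path of diagonal steps on the points with $i+t$
odd, all of whose steps to the right cross closed bonds. Fix such a point on line $a$. Let
$Y(I)$ be the expected number of points of line $b$ reached from it by a blocking path that
touches lines $a$ and $b$ only at its ends. The {\it lifetime} is $\lambda(I)=1/(28Y(I))$.
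If no open path in $I$ spans a given time interval of length $T\ge2$, then by duality a
blocking path crosses $I$ within that interval. Hence
\begin{equation}\label{life}
\mathbb P(\text{no open path in $I$ spans the interval})\le T\,Y(I)=\frac{T}{28\lambda(I)}.
\end{equation}

{\it Step 1: merging lifetimes.} Let $K$ and $K'$ be an initial and a final subinterval of
$J$, with disjoint interiors. We claim that
\begin{equation}\label{mergeK}
\lambda(J)\ge\lambda(K)\lambda(K')/U(J).
\end{equation}
A blocking path in $J$ that ends later than it starts prevents every right-to-left crossing
of $J$ strictly between its two end times. Indeed, such a crossing would pass from the
right-hand side of the path to its left-hand side, and this is possible only through a
step to the right, that is, through a closed bond. Likewise, a blocking path that ends
earlier than it starts prevents left-to-right crossings.

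If the end times differ by $t$, at least $|t|/U(J)-3$ independent crossing attempts must
therefore fail. So the expected number of points of any given line that are reached within
$J$ from a given point is at most $\sum_{t\in\mathbb Z}2^{3-|t|/U(J)}\le28U(J)$. Now cut a
path counted in $Y(J)$ at its first visit to the right end of $K$ and at its last visit to
the left end of $K'$. The BK inequality gives $Y(J)\le Y(K)\cdot28U(J)\cdot Y(K')$, which
is (\ref{mergeK}).

{\it Step 2: merging crossing times.} Let $J=[a,b']$ and $J'=[a',b]$ overlap in
$K=[a',b']$, where $a\le a'<b'\le b$. We claim that
\begin{equation}\label{mergeJ}
U(J\cup J')\le520\,U(J)U(J')/\tau\qquad\text{if}\quad
U(K)\le\tau\le\min\{\lambda(K),U(J),U(J')\}.
\end{equation}
At the cost of a factor $2$ we take $\tau$ to be an even integer. By reflection we may
assume that $U=U(J)\ge U'=U(J')$.

Let $s$ be the first time at which line $b'$ is reached by an open path in $J$ that leaves
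line $a$ at a time $\ge0$. Then $s\le U$ with probability at least $1/2$. Let $\alpha$ be
the rightmost such path, a path being regarded as at $-\infty$ before it starts. Call a
bond {\it fresh} if its head is strictly to the left of $\alpha$ or later than $s$. Given
$s$ and $\alpha$, the fresh bonds keep their original law. This is because a path
contradicting the choice of $s$ or $\alpha$ can be replaced by its pointwise maximum with
$\alpha$, which uses no fresh bond. Resample all the other bonds, and require the resulting
independent configuration to contain:
\begin{itemize}
\item an open path $v$ in $K$ from time $s-2\tau$ to time $s+4\tau$;
\item right-to-left crossings of $K$ within $[s-2\tau,s]$ and within $[s+2\tau,s+4\tau]$;
\item a left-to-right crossing $\alpha'$ of $J'$ that starts during $[s,s+2\tau]$ and
lasts at most $U'$.
\end{itemize}
The first requirement has probability at least $1/2$ by (\ref{life}), and the second at
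least $1/4$. The third has probability at least $\tau/(4U')$, by a union bound over the
$\lceil U'/\tau\rceil$ windows of length $\tau$ in which a crossing within $[0,U']$ can
start. By Harris' inequality, all three hold with probability at least $\tau/(32U')$.

If $v$ does not meet $\alpha$, it is strictly to the left of $\alpha$ whenever both are
defined, because $v(s)\le b'=\alpha(s)$. Then $\alpha$ started before time $s-2\tau$, and
the first crossing of $K$ leads from $\alpha$ to $v$. Similarly, if $\alpha'$ does not meet
$v$, it stays strictly to the left of $v$ until time $s+4\tau$, and the second crossing of
$K$ leads from $v$ to $\alpha'$. In all cases we obtain a path from $\alpha$ to line $b$
that stays in $K$ up to time $s$. After its last common point with $\alpha$ it uses only
fresh bonds, so this part is open in the original configuration.

Thus $J\cup J'$ is crossed by time $4U$ with probability at least $\tau/(64U')$. Making
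$\lceil64U'/\tau\rceil$ independent attempts proves (\ref{mergeJ}).

{\it Step 3: decimation.} Let $K_0,\dots,K_g$ be intervals with disjoint interiors, listed
from left to right, such that $U(K_i)\le\lambda(K_i)$. Let $J_i$ be the smallest interval
containing $K_{i-1}$ and $K_i$, and put
\[
\Pi=\prod_{i=0}^g\lambda(K_i)\Big/\prod_{i=1}^gU(J_i).
\]
If $g\ge1$, let $\tau$ be the least of all the numbers $\lambda(K_i)$ and $U(J_i)$.
\begin{itemize}
\item If $\tau=\lambda(K_i)$, delete $K_i$. When $i=0$ or $i=g$, this does not decrease
$\Pi$. Otherwise it divides $\Pi$ by at most $520$, by (\ref{mergeJ}).
\item If $\tau=U(J_i)$, replace $K_{i-1}$ and $K_i$ by $J_i$. By (\ref{mergeK}),
$\lambda(J_i)\ge\lambda(K_{i-1})\lambda(K_i)/\tau\ge U(J_i)$. The neighboring intervals
$J_{i\pm1}$, when present, become $J_{i\pm1}\cup J_i$. By (\ref{mergeJ}) their crossing
times grow by a factor of at most $520$. So $\Pi$ is divided by at most $520^2$.
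\end{itemize}
After $g$ steps a single interval remains, with lifetime at least $520^{-2g}$ times the
initial value of $\Pi$.

We start from the single columns in $\mathcal S$, for which
$\lambda=1/(56(1-p_i))\ge2=U$. Repeated attempts along a diagonal show that an interval $J$
of $|J|$ columns has $U(J)\le6^{|J|}\prod_{i\in J}p_i^{-1}$. A column outside $\mathcal S$
belongs to at most one of the $J_i$, and a column in $\mathcal S$ to at most two. Applying
(\ref{life}) to the final interval proves the lemma.
\end{pf}

\subsection{Fixation probability of cooperators}
A defector may be unable to invade a given cooperator cheaply at once. It can always do so
after a few preparatory moves.

\begin{lemma}\label{invade}
Let a cooperator $x$ have a defector $y$ as a neighbor and no facilitator within distance
$2R$. Then $x$ can be turned into a defector by at most $k$ cheap moves, all within
distance $2R$ of $x$.
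\end{lemma}

\begin{pf}
Write $y=x+s$, and let $\mu$ be the number of common neighbors of $x$ and $y$. Let $S'$ be
the set of $t\in S$ such that neither $t+s$ nor $t-s$ lies in $S\cup\{0\}$. Then
$|S'|\ge k-2-2\mu$. The edges $\{x+t,y+t\}$ with $t\in S'$ are pairwise disjoint, and they
contain neither $x$, nor $y$, nor a common neighbor. Make the two strategies equal on each
of these edges, using at most one cheap move in whichever direction is available.

Each such edge now contributes $1$ to $n_\sD(x)+n_\sC(y)$. So does each common neighbor,
and the pair $x,y$ contributes $2$. Since $|S'|\ge(k-2-2\mu)/2$, we obtain
\begin{equation}\label{count}
n_\sD(x)+n_\sC(y)\ge2+\mu+|S'|\ge k/2+1.
\end{equation}
By (\ref{F2}), $y$ converts $x$ cheaply.
\end{pf}

\begin{lemma}\label{persist}
Let the players be connected, let $\beta\delta\ge C$ and $n\ge C$, and start with $j$
cooperators. For every integer $T\ge2$, the probability that no defector is left at time
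$T$ is at most
\[
T\exp\{-c\beta\delta N+CN+C\beta(\ell+j)\}.
\]
\end{lemma}

\begin{pf}
{\it Cores.} Let $Z$ be the set of all subset sums of the $k/2$ lexicographically positive
elements of $S$. It is connected and contains $0$. Each point $u\in Z$ has at least $k/2$
neighbors in $Z$, since $u+s$ or $u-s$ is in $Z$ for each positive $s$. For a player $x$,
put $Q(x)=x+Z$ if this set contains no facilitator, and call it a {\it core}. Otherwise put
$Q(x)=\{x\}$. There are at least $N-|Z|\ell$ cores. We may assume that this number is
positive, as the bound is trivial otherwise.

A set is {\it occupied} if it contains a defector, and is {\it emptied} when it loses its
last one. The last defector in a core has $n_\sC\ge k/2$. By (\ref{F2}), emptying a core is
never cheap and requires a mark $\theta<e^{-\beta\delta}$.

{\it Transfers.} Let $\rho=2\,{\rm diam}\,Z+3R$. Suppose that $x$ and $x'$ are adjacent
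players and that $Q(x)$ is occupied. Then at most $C$ moves within distance $\rho$ of $x$
put a defector on $x'$ without emptying any set $Q(y)$. To see this, follow a path in
$Q(x)\cup\{x'\}$ from a defector to $x'$. If no facilitator is within distance $2\rho$ of
$x$, use Lemma~\ref{invade} at each step. The moves are then cheap, and the only sets
$Q(y)$ that they touch are cores. Otherwise convert the sites of the path directly, which
removes no defector.

{\it Columns.} Walk around a spanning tree of the players, traversing each edge twice.
Record the sites visited, and write a site twice in succession whenever its set $Q$ is a
core. This gives a sequence $x_0,\dots,x_M$, with $M\le4N$, in which each player appears at
most $C$ times. Attach the set $Q(x_i)$ to line $i$ of the percolation lattice. Column $i$
is {\it strong} if $x_{i-1}=x_i$, and {\it weak} otherwise. A weak column is {\it near} if
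a facilitator lies within distance $6\rho$ of $x_i$, and {\it far} otherwise. There are at
least $N-|Z|\ell$ strong columns and at most $C\ell$ near ones.

For a weak column $i$, let $E_i$ be the set of edges between players that have an end
within distance $3\rho$ of $x_i$. Color the weak columns with $\chi\le C$ colors, so that
columns of the same color have disjoint sets $E_i$. One percolation step corresponds to
$\chi$ {\it rounds} of unit duration, one for each color. In a round, the edges are
partitioned into {\it units}: the sets $E_i$ of the current color, and the remaining edges
taken singly.

{\it One round.} Condition on the configuration at the start of the round. For a unit
$u=E_i$, let $G_u$ be the event that its rings carry out exactly a transfer in the
direction of the current bond of column $i$. If the set at the tail of that bond is not
occupied, or if $u$ is a single edge, let $G_u$ be the event that $u$ does not ring. On
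$G_u$ the moves proceed as planned whatever happens in the other units, and they empty no
set $Q(y)$. By (\ref{presc}), $\mathbb P(G_u)\ge c$, unless the transfer uses direct
conversions, in which case $\mathbb P(G_u)\ge ce^{-C\beta}$.

Let $H_u\supset G_u$ be the event that $G_u$ holds or that $u$ has no mark below
$e^{-\beta\delta}$. On $H_u$ no move in $u$ empties a core, and
$\mathbb P(H_u)\ge1-Ce^{-\beta\delta}$.

Call a unit and a column $i$ {\it incident} if an edge of the unit touches
$Q(x_{i-1})\cup Q(x_i)$. Each unit and each column belongs to at most $\kappa\le C$
incident pairs. A unit that uses direct conversions is not incident to any far column. Give
each incident pair an independent coin, whose probability of heads is $1-\eta$, $c_1$ or
$c_1e^{-C\beta}$ according as the column is strong, far or near. Here
$\eta=Ce^{-\beta\delta/\kappa}\le1/2$, and $c_1\le1/2$ is a small constant. These values
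can be chosen so that, for every unit $u$,
\begin{align*}
\mathbb P(\text{some coin of $u$ for a weak column is heads})&\le\mathbb P(G_u),\\
\mathbb P(\text{some coin of $u$ is heads})\le1-\eta^\kappa&\le\mathbb P(H_u).
\end{align*}
Both pairs of events are nested. We can therefore couple the coins of $u$ with its rings,
independently for different units, so that the first coin event implies $G_u$ and the
second implies $H_u$. The law of the coins does not depend on the configuration, so the
coins of different rounds are independent as well.

{\it Comparison.} Declare the bond of column $i$ in a given step to be open if all the
coins of this column in the $\chi$ rounds are heads. The bonds are independent. Strong
columns have $1-p_i\le\kappa\chi\eta$, far columns have $p_i\ge c$, and near columns have
$p_i\ge ce^{-C\beta}$. Every bond is closed with probability at least
$\eta\ge e^{-C\beta}$.

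If a strong bond is open, its core is not emptied during the step. If a weak bond is open,
neither of its two sets is emptied during the step, and its transfer is carried out in the
round of its color, provided that the set at its tail is occupied. In both cases occupation
passes from the tail of the bond to its head. So defectors are present at time $\chi T$,
and hence at time $T$, if an open path leads from an initially occupied line to step $T$.

At most $Cj$ lines are unoccupied initially. The event that there is no path of the above
kind is independent of the bonds that leave these lines at time $0$. Those bonds are all
closed with probability at least $e^{-C\beta j}$, and then no open path at all leads from
time $0$ to time $T$. The event in question thus has probability at most $e^{C\beta j}$
times the bound of Lemma~\ref{perc}, with $\mathcal S$ the set of strong columns. Inserting
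the bounds on the $p_i$ completes the proof.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{T2}]
Take $m=\lceil C_2/\delta\rceil$ in Lemma~\ref{flood}, with $C_2$ a large constant, and put
$T=N\lceil\beta\delta N/p_1\rceil$. Applying that lemma to successive periods of length
$N$, we see that both strategies are still present at time $T$ with probability at most
$e^{-\beta\delta N}$. Lemma~\ref{persist} then gives
\[
\phi^\sC\le e^{-\beta\delta N}+2\beta\delta N^2
\exp\{-c\beta\delta N+CN\log m+C\beta(N/m+m^d)+C\beta(\ell+j)\}.
\]
Choose $C_2$ so that $C/m\le c\delta/8$. Then choose $\beta_0$ so that
$C\log m\le c\beta_0\delta/8$ and Lemma~\ref{persist} applies. Finally choose $n_0$ so
large that $Cm^d\le c\delta N/8$ and the prefactors are absorbed. This yields (\ref{conv}).
\end{pf}

\subsection{Comparison with the lattice without facilitators}
On nearest-neighbor lattices, we can check that the rapid takeover of Theorem~\ref{T1} is
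due to the facilitators.

\begin{proposition}\label{none}
Let $S$ consist of the unit vectors and their negatives, and let $\ell=0$ and $0<r<1$. For
$\beta$ large given $r$, and for $n$ large, a single cooperator fixates by time $e^{cn}$
with probability at most $e^{-cn}$.
\end{proposition}

\begin{pf}
Take $\lfloor n/2\rfloor$ consecutive slabs of width two, perpendicular to the first axis.
All of them are occupied initially. The last defector of a slab has $n_\sC\ge k-1$, so
$\Delta\le-kr$ and a slab is emptied at rate at most $ke^{-\beta kr}$. In (\ref{count}) we
now have $\mu=0$ and $|S'|=k-2$, so Lemma~\ref{invade} holds for every $r>0$. In each unit
of time, an occupied slab therefore passes a defector to a given adjacent slab with
probability at least $c$. Given the past, these attempts are independent for slabs at
distance at least $C$ from each other.

Call $(i,t)$ bad if slab $i$ is occupied at time $tT$, but it or an adjacent slab is
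unoccupied at time $(t+1)T$. Then either one of these three slabs was emptied in between,
or $\lfloor T/2\rfloor$ attempts towards one side all failed. Given the past, for $g$ well
separated slabs, the first alternative occurs for all of them with probability at most
$(3kTe^{-\beta kr})^g$, and the second with probability at most
$[2(1-c)^{\lfloor T/2\rfloor}]^g$. Taking $T$ and then $\beta$ large, any $g$ given pairs
are all bad with probability at most $\eta^g$, where $\eta$ is as small as we wish. The
contour argument for oriented percolation~\cite{Dur} needs only this bound. It shows that
all slabs are unoccupied at time $tT$ with probability at most $Cte^{-c'n}$, for a constant
$c'>0$. The claim follows.
\end{pf}

\section{Summary and conclusion}
We have studied how many facilitators are needed for cooperation to take over a lattice in
the donation game with Fermi imitation. In a large well-mixed population the required
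density is $r$, at every selection intensity. On a lattice, with the best placement and
under strong selection, it tends to zero when $r<r^*=1/2-1/k$ and stays positive when
$r>r^*$. For $k\ge6$ it grows linearly just above the threshold.

The value of $r^*$ has a simple origin. When a region is converted site by site, a typical
defector has $k/2$ cooperating neighbors at the moment of its conversion, while the best
placed cooperator next to it has $k-1$. Below $r^*$ this difference pays for the cost of
cooperation. Clearing a room then requires luck, but almost no move against the payoff
difference, and a thin corridor can hold the defectors back for as long as this takes.
Above $r^*$ every site of the room has a price, and Theorem~\ref{T2} shows that no
arrangement of a few facilitators can meet it.

These results have definite limits. The placement is designed, and the selection intensity
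must grow as the density of facilitators decreases. The constant in the $O(N)$ fixation
time is very large, since each room is cleared by a rare fluctuation. We have not
determined whether the order $(\log\beta)/\beta$ in Corollary~\ref{Cor} is optimal, nor
what happens on the square lattice at exactly $r=1/4$. It would be interesting to know
whether a comparable threshold exists for other update rules, and whether facilitators that
can move are able to form such valves by themselves.

\end{document}
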